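\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\begin{document}
\title{Binary Compressive Sensing via Sum Verification: The Optimal Number of Measurements to Second Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how many measurements are needed by the sum verification decoder of analog fountain compressive sensing (AFCS). This decoder resolves a measurement once at most $T$ of its unknown entries are nonzero. For fixed $T$, signal length $n$, sparsity level $k\le n/2$ and failure probability $e^{-k^{1/4}}\le\delta\le10^{-4}$, we prove that the minimum over all measurement matrices is $k/T+\Theta(\sqrt{k\log(1/\delta)})$. The original AFCS bound is $\mathcal{O}(-n\log(1-k/n))$, and later designs reach $(1+\epsilon)k/T$ when $k$ is known. Our lower bound makes no assumption on the matrix, so it also covers irregular, spatially coupled and algebraic designs. Our upper bound is attained by a single stream of measurements which does not depend on $k$ and has polylogarithmic mean variable node degree. Finally, we give a stream which tolerates an unknown pattern of lost measurements at the cost of a factor $1+\epsilon$.
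\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ompressive} sensing (CS) asks for a sparse vector to be inferred from few linear observations. In binary CS, the unknown vector $\mathbf{b}\in\{0,1\}^n$ has $k$ nonzero entries, and one observes
\begin{align}
\mathbf{c}=\mathbf{G}\mathbf{b},\qquad \mathbf{G}\in\mathbb{R}^{m\times n}.
\end{align}
The single row $(1,2,4,\ldots)$ already determines $\mathbf{b}$, so minimizing $m$ is of interest only under some restriction. One line of work allows only the entries $0$ and $1$ in $\mathbf{G}$ \cite{pooled}. Another, which we follow, limits the decoder to local verification steps on the graph of $\mathbf{G}$ \cite{sudo,afcs}.

Shirvanimoghaddam, Li, Vucetic and Yuan \cite{afcs} introduced analog fountain compressive sensing (AFCS) and its \emph{sum verification decoder}, in which a measurement is resolved when at most $T$ of its unknown entries are nonzero. They tune the measurement degree to the sparsity order $s=k/n$. Their main result \cite[Lemma 3 and Appendix C]{afcs} states that the required number of measurements then satisfies
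\begin{align}
\label{old}
\frac{-2n\log(1-s)}{T+2}\le m\le\frac{-2en\log(1-s)}{T+2}.
\end{align}

Better bounds follow from work on the same peeling process in other settings. Suppose first that $k$ is known. For $T=1$, the irregular graphs of Luby \emph{et al.} \cite{tornado} need $(1+\epsilon)k$ check nodes. Karimi \emph{et al.} \cite{karimi} obtained $1.09k$, $0.525k$ and $0.362k$ for $T=1,2,3$ by numerical optimization. Walzer's spatially coupled hypergraphs \cite{walzer} give $(1+\epsilon)k/T$ for every $T$; see \cite{stuffed,xu} for recent sketches in this line. For unknown $k$, the closest work is the rateless invertible Bloom lookup table (IBLT) of Yang, Gilad and Alizadeh \cite{riblt}. It has $T=1$ and needs $1.35k$ check nodes, and a numerically tuned irregular variant needs about $1.10k$. These results concern the leading constant. They do not say how closely the counting bound $m\ge k/T$ can be approached.

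In this paper, we show that the optimum for the sum verification decoder is
\begin{align}
\label{new}
m=\frac{k}{T}+\Theta\Big(\sqrt{k\log(1/\delta)}\Big),
\end{align}
where $\delta$ is the failure probability. The lower bound holds for every matrix, even one designed for the given $k$. We are not aware of an earlier lower bound of this order without assumptions on the graph. The upper bound is achieved, for each $k$, by a prefix of one stream that is generated without knowledge of $k$. We also treat lost measurements.

Several ideas are borrowed. A density proportional to $1/j$ in the $j$th row, the full first row, unequal densities for different variables, and the appearance of the exponential integral come from \cite{riblt}. Exactly matched degree distributions go back to \cite{tornado}, and our auxiliary measurements play the role of the robust part of Luby's soliton distribution \cite{lt}. The exponential clocks in our analysis follow Sellke \cite{sellke} and Janson and Luczak \cite{jl}. The last step of the lower bound is in the spirit of Ginibre's fluctuation inequality \cite{ginibre}.

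We write vectors and matrices in boldface and sets in calligraphic letters. Logarithms are natural unless a base is shown. Constants in $\mathcal{O}(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $T\ge1$, except in Theorem \ref{thm:loss} and its proof, where they may also depend on $\epsilon$. Table \ref{tab:not} lists the main symbols.

Section II describes the measurements and the decoder. Section III gives the upper and lower bounds, and Section IV deals with losses. Section V discusses practical limitations and Section VI concludes. The proofs are in the appendices.

\begin{table}[t]
\caption{Notation Summary}
\label{tab:not}
\centering
\begin{tabular}{|l|l|}
\hline
\textbf{Notation}&\textbf{Description}\\
\hline
$n$, $k$, $m$&Signal length, sparsity level, number of measurements\\
$T$&Most nonzero entries that one measurement can verify\\
$\delta$&Failure probability\\
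$\omega_i$&Activity of variable node $i$\\
$a_j$&Intensity of check node $j$\\
$E_1$, $\psi$&$E_1(x)=\int_x^\infty e^{-y}y^{-1}dy$ and its inverse on $(0,\infty)$\\
$\cC(\cX)$, $\cY(\cX)$&Core of the support $\cX$, and the check nodes adjacent to it\\
\hline
\end{tabular}
\end{table}

\section{Analog Fountain Compressive Sensing with Unknown Sparsity}
We identify $\mathbf{G}$ with a weighted bipartite graph. Its variable nodes are the entries of $\mathbf{b}$ and its check nodes are the measurements.

\subsection{Measurement Matrix Construction}
Every variable node $i$ draws an \emph{activity} $\omega_i\in\{1,2,\ldots\}$ and every check node $j$ draws an \emph{intensity} $a_j>0$, all independently. Given these values, $i$ and $j$ are joined with probability $1-e^{-\omega_ia_j}$, independently over pairs.

The $j$th \emph{main measurement} has intensity
\begin{align}
a_j=\frac{1}{TjB_j},
\end{align}
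where $B_j$ is the second smallest of $T$ independent uniform variables on $[0,1]$. For $T=1$ we put $B_j=1$. The activities follow the distribution $\Pr(\omega_i=d)=\Omega_d$ of the next lemma.

\begin{lemma}
\label{lem:match}
There is a probability distribution $(\Omega_d)_{d\ge1}$ such that, for all $u>0$,
\begin{align}
\label{act}
\sum_{d\ge1}d\,\Omega_de^{-du}=\psi(u)\le\log(1+1/u).
\end{align}
Moreover, $\E a_j=1/j$. If $q>0$, $z=q/(Tj)$, and $N$ is Poisson with mean $qa_j$ given $a_j$, then
\begin{align}
\label{yield}
\E\big[N\ind\{N\le T\}\big]=Tze^{-z},\qquad \Pr(N\le T)=(1+z)e^{-z}.
\end{align}
\end{lemma}

Appendix \ref{app:match} contains the proof and a recursion for $\Omega_d$. The random factor $B_j$ gives (\ref{yield}) the same shape for every $T$, which is why one activity distribution serves all $T$.

We add a few \emph{auxiliary measurements} to absorb fluctuations. Fix $\delta\in(0,1/2]$, let $\ell=\lceil\log_2(256T/\delta)\rceil$, and for integers $t,r\ge0$ put
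\begin{align}
\label{aux}
h_{t,r}=2^{t-|t-r|}(1+|t-r|),\quad \Lambda_{t,r}=\ell+|t-r|,\quad R_{t,r}=\sqrt{h_{t,r}\Lambda_{t,r}}+\Lambda_{t,r}.
\end{align}
\emph{Batch} $t$ contains $\lceil C_0R_{t,r}\rceil$ measurements of intensity $1/(T2^r)$ for each $0\le r\le2(t+\ell)$. The constant $C_0$ depends only on $T$ and is fixed in Appendix \ref{app:upper}.

The stream begins with one \emph{full measurement}, joined to all variable nodes. Then, for $t=0,1,2,\ldots$, it lists batch $t$ followed by the main measurements with $2^{t-1}<j\le2^t$. The value of $k$ is never used.

\subsection{Weight Set Design}
We require that, within each row, the sum of any set of at most $T$ weights differs from the sum of every other set of weights. Independent Gaussian weights, as used in \cite{afcs}, have this property almost surely.

Integers with $\mathcal{O}(\log n)$ bits also suffice, by the usual power sum construction (compare \cite{karimi}). Let $p$ be the least prime above $\max\{n,T\}$, let $P=Tp$, and give every edge at variable node $i$ the weight
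\[
P^T+\sum_{r=1}^{T}P^{r-1}(i^r\bmod p).
\]
A sum of such weights is below $(T+1)P^T$ exactly when it has at most $T$ terms. In that case its base $P$ digits give the number of terms and the first $T$ power sums of their indices modulo $p$. Newton's identities then give the polynomial whose roots are these indices.

\subsection{Verification Based Reconstruction}
We use the decoder of \cite{afcs}. A check node \emph{fires} when its residual value is a sum of at most $T$ of its remaining weights. The corresponding neighbors are verified as ones and its other remaining neighbors as zeros. Verified nodes are subtracted from all measurements and removed. Entries which are never verified keep the initial value zero. With the weights above, a check node can fire exactly when at most $T$ of its unverified neighbors are nonzero.

Let $\cX$ be the support of $\mathbf{b}$. A \emph{stopping set} is a set of variable nodes in which every check node has either no neighbor or at least $T+1$ neighbors. A union of stopping sets is a stopping set, so $\cX$ contains a largest one, its \emph{core} $\cC(\cX)$. The core is increasing in $\cX$. Let $\cY(\cX)$ be the set of check nodes adjacent to the core.

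No node of $\cY(\cX)$ can be the first of that set to fire, so the core is never verified. Conversely, the unverified nonzero entries form a stopping set when the decoder halts. Hence the decoder finds exactly the nonzero entries outside $\cC(\cX)$.

With other weights, a check node might fire while it has more than $T$ unverified nonzero neighbors, but it then assigns a wrong value. A nonempty core therefore means failure for every choice of weights.

\section{Performance Analysis of the Verification Based Decoder}
\subsection{Analysis of the Verification Probability}
An asymptotic tree analysis cannot resolve a term of order $\sqrt{k}$, so we use a comparison which holds at finite length. For later use, we let check node $j$ have its own \emph{level} $T_j\ge0$, which replaces $T$ in the firing rule and in the definition of a stopping set.

\begin{lemma}
\label{lem:couple}
Fix the activities $\omega_1,\ldots,\omega_k$ of the nonzero entries, and the intensities $a_j$ and levels $T_j$ of finitely many check nodes. The following objects can be defined on one probability space:
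\begin{itemize}
\item independent exponential variables $\theta_i$ with rates $\omega_i$;
\item independent Poisson counting processes $N_j(\cdot)$ with rates $a_j$;
\item a unit rate planar Poisson process, with $\Pi(u,q)$ points in $(0,u]\times(0,q]$;
\item an integer random variable $q^*\le\sum_i\omega_i$ which stochastically dominates the size of the core.
\end{itemize}
With
\[
A(u)=\sum_i\omega_i\ind\{\theta_i>u\},\qquad V(q)=\sum_jN_j(q)\ind\{N_j(q)\le T_j\},
\]
they satisfy, whenever $q^*>0$ and for every $u>0$,
\begin{align}
\label{alt}
A(u)\ge q^*\qquad\text{or}\qquad V(q^*)\le\Pi(u,q^*).
\end{align}
\end{lemma}

See Appendix \ref{app:couple} for the proof. No independence between the items of the list is claimed or needed. Random activities and intensities are handled by conditioning on them.

The lemma motivates the design. By (\ref{act}), $\E A(u)=k\psi(u)$, which equals $q$ at $u=E_1(q/k)$. There $\E\Pi(u,q)=qE_1(q/k)$. By (\ref{yield}), the first $M$ main measurements contribute about $qE_1(q/(TM))$ to $\E V(q)$. The two expressions agree for all $q$ when $M=k/T$.

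\subsection{The Number of Measurements}
\begin{theorem}
\label{thm:upper}
Consider the stream of Section II with parameters $T$ and $\delta$. For every $2\le k\le n$ and every $k$-sparse binary signal, the sum verification decoder verifies all $n$ entries with probability at least $1-\delta$ from a prefix of length
\[
m\le\frac{k}{T}+\mathcal{O}\Big(\sqrt{k\log(1/\delta)}+\log k\,\log^2(k/\delta)\Big).
\]
The mean degree of a variable node in this prefix is $\mathcal{O}(\log k\,\log(k/\delta))$.
\end{theorem}

This is proved in Appendix \ref{app:upper}. The receiver needs no estimate of $k$ either, since it can stop when the full measurement fires.

\subsection{A Lower Bound for All Measurement Matrices}
Each check node verifies at most $T$ nonzero entries, so $Tm\ge k$. The next result shows that this bound cannot be approached more closely than in Theorem \ref{thm:upper}.

\begin{theorem}
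\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $1\le k\le n/2$ and $0<\delta\le10^{-4}$. Suppose that, for some real $m\times n$ matrix, the sum verification decoder recovers a uniformly random $k$-sparse binary signal with probability at least $1-\delta$. Then
\[
Tm-k+1\ge c_0\min\left\{\frac{k}{T},\ \sqrt{\frac{k}{T}\log\frac1\delta}\right\}.
\]
\end{theorem}

The proof is in Appendix \ref{app:lower}. It first shows that, if $Tm-k$ is small, a slightly larger support typically has a core with many redundant nodes. Counting the ways of deleting such nodes then shows that the failure probability cannot fall too quickly as the support shrinks to size $k$.

By averaging, the theorem also applies to random matrices with any distribution. In particular, it applies to peeling $k$ independent hyperedges drawn from an arbitrary distribution, and thus to IBLTs with any rule for hashing keys independently to cells.

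\begin{corollary}
Fix $T$. For sufficiently large $k$, all $n\ge2k$ and $e^{-k^{1/4}}\le\delta\le10^{-4}$, the least number of measurements from which the sum verification decoder can recover a uniformly random $k$-sparse binary signal with probability at least $1-\delta$ is given by (\ref{new}).
\end{corollary}

Indeed, in this range the square root is the dominant term in Theorem \ref{thm:upper} and the smaller term in Theorem \ref{thm:lower}. Averaging turns the random prefix into a fixed matrix. Table \ref{tab:cmp} compares this result with earlier ones.

\begin{table}[t]
\caption{Number of Check Nodes for Large $k$ and Small $s$}
\label{tab:cmp}
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Design}&\textbf{Uses $k$}&$T=1$&$T=2$&$T=3$\\
\hline
AFCS, upper bound in (\ref{old})&yes&$1.81k$&$1.36k$&$1.09k$\\
Irregular graphs \cite{karimi}&yes&$1.09k$&$0.525k$&$0.362k$\\
Irregular rateless IBLT \cite{riblt}&no&$1.10k$&--&--\\
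\hline
Spatial coupling \cite{walzer}&yes&\multicolumn{3}{c|}{$(1+\epsilon)k/T$}\\
Theorem \ref{thm:upper}, $\delta=10^{-4}$&no&\multicolumn{3}{c|}{$k/T+\mathcal{O}(\sqrt k)$}\\
Any matrix, $\delta=10^{-4}$&allowed&\multicolumn{3}{c|}{at least $k/T+\Omega(\sqrt k)$}\\
\hline
\end{tabular}
\end{table}

\section{Binary Compressive Sensing with Lost Measurements}
Theorem \ref{thm:upper} assumes that a whole prefix is received. Now let measurement $j$ be used at a level $T_j\in\{0,\ldots,T\}$ which the transmitter does not know. A lost measurement has level $0$, and a receiver may also choose a lower level to save computation. Write $S(i)=T_1+\cdots+T_i$. The condition $S(m)\ge k$ is necessary, and a different choice of activities and intensities makes it nearly sufficient.

\begin{theorem}
\label{thm:loss}
For every $T$ and $\epsilon\in(0,1]$ there is a random stream, independent of $k$ and of the levels, whose $j$th measurement has mean degree $\mathcal{O}(n/j)$ and which has the following property. Fix a $k$-sparse binary signal and levels such that
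\[
S(m)\ge(1+\epsilon)k\qquad\text{and}\qquad S(i)\ge\epsilon i\ \text{ for }\sqrt k\le i\le m.
\]
Then the decoder outputs the signal from the first $m$ measurements with probability $1-\mathcal{O}(k^{-2})$.
\end{theorem}

Appendix \ref{app:loss} gives the proof. The second condition ensures that enough of the early, denser measurements arrive, since these verify the last nonzero entries.

\section{Practical Considerations}
With the integer weights of Section II-B, a check node is tested by one comparison and resolved by evaluating a polynomial of degree at most $T$ at its neighbors. Decoding the prefix of Theorem \ref{thm:upper} therefore takes $\mathcal{O}(m+n\log k\,\log(k/\delta))$ arithmetic operations on average.

The constants in our proofs are large, and we make no claim about short signals or noisy measurements. The second order terms of the two bounds match for fixed $T$, but not in their dependence on $T$. As in \cite{afcs}, the results concern the sum verification decoder. Theorem \ref{thm:lower} does not restrict global algebraic decoders such as that of \cite{mtz}.

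\section{Conclusion}
We showed that sum verification needs $k/T+\Theta(\sqrt{k\log(1/\delta)})$ measurements. The lower bound applies to all matrices, and the upper bound is met without knowledge of the sparsity level. Knowing $k$ can therefore improve at most the constant in the second order term. That constant remains open, as does the second order term under unknown losses.

\appendices
\section{Proof of Lemma \ref{lem:match}}
\label{app:match}
With $\gamma$ denoting Euler's constant, the standard expansion of $E_1$ gives
\[
z(x):=e^{-E_1(x)}=x\exp\left(\gamma-\int_0^x\frac{1-e^{-y}}{y}\,dy\right).
\]
This function is entire, has positive derivative on $[0,\infty)$, and maps that interval onto $[0,1)$. Its inverse $x(z)$ is thus analytic at every point of $[0,1)$, and so is $\Omega(z):=1-e^{-x(z)}$. From $dz/dx=ze^{-x}/x$ we obtain
\begin{align}
\label{ode}
z\Omega'(z)=x(z)=-\log(1-\Omega(z)).
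\end{align}
The Taylor coefficients of $\Omega$ at zero therefore satisfy $\Omega_0=0$, $\Omega_1=e^{-\gamma}$ and
\[
(d-1)\Omega_d=[z^d]\sum_{i\ge2}\frac{\Omega(z)^i}{i},\qquad d\ge2.
\]
The right side involves only $\Omega_1,\ldots,\Omega_{d-1}$, so all coefficients are nonnegative.

By Pringsheim's theorem, a power series with nonnegative coefficients is singular at its radius of convergence. The radius here is therefore at least one. Since $\Omega(z)\to1$ as $z\uparrow1$, the coefficients sum to one. Putting $z=e^{-u}$ in (\ref{ode}) gives the equality in (\ref{act}). The inequality follows from $E_1(x)\le e^{-x}/x\le1/(e^x-1)$.

The remaining claims are immediate for $T=1$. For $T\ge2$, the variable $B=B_j$ has density $T(T-1)b(1-b)^{T-2}$. Hence, for every bounded measurable $\varphi$,
\[
\E[B^{-1}\varphi(B)]=T\,\E\varphi(B'),
\]
where $B'$ is the smallest of $T-1$ independent uniform variables. Taking $\varphi=1$ gives $\E a_j=1/j$.

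Let $\tau_1<\tau_2<\cdots$ be the points of an independent unit rate Poisson process. Given $\tau_{i+1}$, the earlier points are $i$ ordered uniform points of $(0,\tau_{i+1})$. Thus $B'\tau_T$ has the law of $\tau_1$, and $B\tau_{T+1}$ has the law of $\tau_2$. Since $N$ has conditional mean $z/B$,
\[
\E[N\ind\{N\le T\}]=\E\Big[\frac zB\ind\{B\tau_T>z\}\Big]=Tz\Pr(\tau_1>z)=Tze^{-z}.
\]
Likewise, $\Pr(N\le T)=\Pr(B\tau_{T+1}>z)=(1+z)e^{-z}$.

\section{Proof of Lemma \ref{lem:couple}}
\label{app:couple}
Put a Poisson number of parallel edges, with mean $\omega_ia_j$, between nonzero entry $i$ and check node $j$. Merging parallel edges gives the graph of Section II on the support. Equivalently, with $q_0=\sum_i\omega_i$, check node $j$ has a Poisson number of edges with mean $a_jq_0$, and their endpoints are chosen independently in proportion to activity.

Consider the following procedure. While some check node $j$ has between $1$ and $T_j$ remaining edges, take the first such node, choose one of its remaining edges uniformly, and delete the variable node at its other end together with all edges of that variable node. Let $q^*$ be the total activity left at the end. No member of the core can be the first one deleted, so $q^*$ is at least the size of the core.

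By induction, given the deleted nodes and the edge counts so far, the endpoints of the remaining edges are independent and distributed in proportion to activity on the remaining nodes. A step from total activity $q$ therefore has the following law. Node $i$ is deleted with probability $\omega_i/q$, the chosen edge disappears, and every other edge survives independently with probability $1-\omega_i/q$.

We now realize this Markov chain in a second way. Take the variables $\theta_i$ independent of the processes $N_j$. Let $u_1<\cdots<u_k$ be the ordered values of the $\theta_i$, let $u_0=0$, and put $q_l=A(u_l)$. Before step $l$, the remaining edges of check node $j$ are represented by the unmarked points of $N_j$ in $(0,q_{l-1}]$. The selected check node marks one of these points uniformly at random, at position $\zeta_l$, and the node with $\theta_i=u_l$ is deleted.

By the lack of memory of the exponential law, this node is chosen in proportion to activity. Given all $\theta_i$, the past counts and the past marked positions, the unmarked points in $(0,q_{l-1}]$ are independent and uniform, again by induction. Hence $\zeta_l$ is uniform on $(0,q_{l-1}]$, and every other point survives independently with probability $q_l/q_{l-1}$. This is the required transition law. After the chain halts, draw the unused $\zeta_l$ afresh. Then, given all $\theta_i$, the variables $\zeta_1,\ldots,\zeta_k$ are independent and uniform on their respective intervals.

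The same joint law of $(\theta,\zeta)$ arises from a unit rate planar Poisson process. Let $(u_l,\zeta_l)$ be its leftmost point in $(u_{l-1},\infty)\times(0,q_{l-1}]$, and assign the time $u_l$ to a remaining node chosen in proportion to activity. We may therefore couple the two constructions so that every $(u_l,\zeta_l)$ is a point of the planar process.

Suppose that the chain halts after $l<k$ steps, so that $q^*=A(u_l)$. If $N_j(q^*)\le T_j$, then all points of $N_j$ in $(0,q^*]$ are marked, since otherwise the chain could continue. Consequently,
\[
V(q^*)\le|\{l'\le l:\zeta_{l'}\le q^*\}|\le\Pi(u_l,q^*).
\]
The first alternative in (\ref{alt}) holds for $u\le u_l$, and the second holds for $u>u_l$.

\section{Proof of Theorem \ref{thm:upper}}
\label{app:upper}
We first record a maximal inequality.

\begin{lemma}
\label{lem:max}
Consider finitely many independent random subintervals of a finite interval of integers. Suppose that the expected number of nonempty ones is at most $h$, and let $K(q)$ count those which contain $q$. For every $\Lambda>0$,
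\[
\Pr\Big(\max_q|K(q)-\E K(q)|\ge8(\sqrt{h\Lambda}+\Lambda)\Big)\le8e^{-\Lambda}.
\]
The same bound holds for a Poisson process of intervals.
\end{lemma}

\begin{IEEEproof}
Write $K=K_1-K_2$, where $K_1(q)$ counts the nonempty intervals with left end at most $q$, and $K_2(q)$ counts those with right end below $q$. Let $Z=\max_q|K_i(q)-\E K_i(q)|$ for one of $i=1,2$.

The symmetrization inequality \cite{ledoux} gives $\E e^{\lambda Z}\le\E e^{2\lambda Z'}$ for $\lambda>0$. Here $Z'$ is the maximum absolute value of the sum defining $K_i(q)$ after each term is multiplied by an independent random sign. Given the intervals, $\nu$ of which are nonempty, $Z'$ is at most the maximum absolute value of a simple random walk $W_1,\ldots,W_\nu$. L\'evy's inequality $\Pr(\max_l|W_l|\ge y)\le2\Pr(|W_\nu|\ge y)$ now yields, for $\lambda\le1/2$,
\[
\E e^{\lambda Z}\le4\,\E(\cosh2\lambda)^\nu\le4e^{h(\cosh2\lambda-1)}\le4e^{4h\lambda^2}.
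\]
Choosing $\lambda=\frac12\min\{1,\sqrt{\Lambda/h}\}$ gives $\Pr(Z\ge4(\sqrt{h\Lambda}+\Lambda))\le4e^{-\Lambda}$, which proves the first claim. A finite Poisson process is a limit in total variation of such independent families with the same mean measure, which proves the second.
\end{IEEEproof}

If $k\le T$, the full measurement suffices. Otherwise put $M=\lceil k/T\rceil$, $\kappa=TM$ and $t=\lceil\log_2M\rceil$. We use the prefix ending with main measurement $M$.

\emph{Length and degree.} By (\ref{aux}), batch $t'$ has $\mathcal{O}(\sqrt{2^{t'}\ell}+(t'+\ell)^2)$ measurements. Summing over $t'\le t$ gives the stated length.

By Jensen's inequality and (\ref{act}), a check node with mean intensity $a$ is joined to a given variable node with probability at most
\begin{align}
\label{dens}
\E[1-e^{-\omega a}]=\int_0^a\psi(u)\,du\le a\big(1+\log(1+1/a)\big).
\end{align}
The main measurements thus contribute $\mathcal{O}(\log^2k)$ to the mean degree. Since $R_{t',r}\le2^{1+r/2}(\ell+t'+r)$, batch $t'$ contributes $\mathcal{O}(\ell+t')$. Summing proves the degree bound.

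\emph{Reductions.} Keep only the $M$ main measurements and batch $t$. If the core of this subgraph has at most $T$ nodes, the full measurement eventually fires and verifies every entry.

Given the intensities, the columns are independent and identically distributed. The event that the core has more than $T$ nodes is increasing in the support. A Poisson variable with integer mean $\kappa$ is at least $\kappa\ge k$ with probability at least $1/2$. It is therefore enough to prove $\Pr(q^*>T)\le\delta/2$ in Lemma \ref{lem:couple} when the number of nonzero entries is Poisson with mean $\kappa$.

The pairs $(\omega_i,\theta_i)$ then form a Poisson process. Hence $A(u)$ has independent increments, and (\ref{act}) gives
\begin{align}
\label{mgf}
\log\E e^{\sigma A(u)}=\kappa\sum_d\Omega_de^{-du}(e^{\sigma d}-1)=\kappa\int_{u-\sigma}^u\psi(v)\,dv,\qquad0<\sigma<u.
\end{align}
Let $Q'=4^{t+\ell}$. From the equality in (\ref{dens}) and $\psi(u)\le u^{-1/2}$,
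\begin{align}
\label{tail}
\Pr(A(0)\ge Q')\le2\E[1-e^{-A(0)/Q'}]\le2\kappa\int_0^{1/Q'}\psi(u)\,du\le\frac{4\kappa}{\sqrt{Q'}}\le\frac{\delta}{64}.
\end{align}

It remains to treat the blocks of integers $Q\le q<2Q$, where $Q=T2^r$ and $0\le r\le2(t+\ell)$. Fix a block and drop the subscripts in (\ref{aux}). We have $(h+R)\Lambda\le R^2$. Since $Q/\kappa\ge2^{r-t}$, we also have
\begin{align}
\label{scale}
QE_1(Q/\kappa)\le Th,\qquad Qe^{-Q/(2\kappa)}\le3Th,\qquad\sum_{j\le M}\min\Big\{\frac{2^r}{j},\frac{j}{2^r}\Big\}\le h.
\end{align}
For the first two bounds, use $E_1(x)\le1+\log(1/x)$ for $x\le1$, and $E_1(x)\le x^{-2}$ and $e^{-x/2}\le3x^{-2}$ for $x\ge1$. For the third, split the sum at $j=2^r$. Define
\[
\sigma=6TR/Q,\qquad u(q)=E_1(q/\kappa)+\sigma,\qquad\mu(q)=qE_1(q/\kappa).
\]
We prove four estimates, each valid simultaneously for all $q$ in the block.

\emph{(a) Remaining activity.} Let $x=q/\kappa$ and $y=\psi(E_1(x)+v)$, so that $v=\int_y^xe^{-z}z^{-1}dz$. If $y\ge x/2$, then $v\le2(x-y)e^{-x/2}/x$. In all cases, therefore, $x-y\ge\frac x2\min\{1,ve^{x/2}\}$. Integrating over $\sigma/2\le v\le\sigma$ and using (\ref{scale}), we get
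\[
\sigma q-\kappa\int_{u(q)-\sigma}^{u(q)}\psi(v)\,dv\ge\frac{q\sigma}{4}\min\Big\{1,\frac{\sigma e^{x/2}}{2}\Big\}\ge\frac{3T}{2}\min\Big\{R,\frac{R^2}{h}\Big\}\ge\Lambda.
\]
By (\ref{mgf}), $\exp(\sigma A(u)-\kappa\int_{u-\sigma}^u\psi)$ is a martingale of mean one as $u$ decreases. It is at least $e^\Lambda$ at $u(q)$ if $A(u(q))\ge q$. By Doob's inequality, $A(u(q))<q$ throughout the block, except with probability $e^{-\Lambda}$.

\emph{(b) The planar process.} The mean of $\Pi(u(q),q)$ is at most $\mu(q)+12TR$. As $u(q)$ is decreasing, each point is counted for an interval of values of $q$. All counted points lie in a rectangle of area $2Qu(Q)=\mathcal{O}(h+R)$. Lemma \ref{lem:max} gives
\[
\Pi(u(q),q)\le\mu(q)+\mathcal{O}(R),
\]
except with probability $8e^{-\Lambda}$.

\emph{(c) Main measurements.} Let $V_0(q)$ be their contribution to $V(q)$. By (\ref{yield}),
\[
\E V_0(q)=\sum_{j\le M}\frac qje^{-q/(Tj)}\ge\int_0^M\frac qye^{-q/(Ty)}\,dy-T=\mu(q)-T,
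\]
because the integrand is unimodal with maximum $T/e$. Write
\[
V_0(q)=\sum_{i=1}^T\sum_{j\le M}\ind\{i\le N_j(q)\le T\}.
\]
For each $i$, the inner sum counts independent random intervals containing $q$. The $j$th interval meets the block only if $N_j(2Q)\ge1$ and $N_j(Q)\le T$. By Lemma \ref{lem:match}, with $z=2^r/j$, this has probability at most
\[
\min\{2Tz,(1+z)e^{-z}\}\le2T\min\{z,1/z\}.
\]
These probabilities sum to at most $2Th$. Lemma \ref{lem:max} gives $V_0(q)\ge\mu(q)-\mathcal{O}(R)$, except with probability $8Te^{-\Lambda}$.

\emph{(d) Auxiliary measurements.} A measurement of intensity $1/Q$ has one point in $(0,Q]$ and none in $(Q,2Q]$ with probability $e^{-2}>1/8$. It then contributes one to $V(q)$ throughout the block. If $C_0\ge64$, the Chernoff bound shows that at least $C_0R/16$ measurements do so, except with probability $e^{-C_0R/64}\le e^{-\Lambda}$.

The constants in (b) and (c) do not depend on $C_0$. We fix $C_0$ so large that (b)--(d) imply $V(q)>\Pi(u(q),q)$. Together with (a) and (\ref{alt}), this excludes $q^*$ from the block, except with probability $18Te^{-\Lambda}$. Summing over the blocks and adding (\ref{tail}),
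\[
\Pr(q^*>T)\le\frac{\delta}{64}+18Te^{-\ell}\sum_re^{-|t-r|}\le\frac{\delta}{64}+\frac{40\delta}{256}<\frac\delta2.
\]

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}
By Section II-C, a uniformly random $k$-set has a nonempty core with probability at most $\delta$. This depends only on the graph, so we may assume that the weights are as in Section II-B. Put
\[
\Delta=Tm-k+1\ge1,\qquad J=10^4\Delta,\qquad N=k+J,\qquad n'=n-N+1.
\]
If $J>k/(4096T)$, the theorem holds. We therefore assume $J\le k/(4096T)$. Then $Tm\le N\le1.01k$, $n'\ge0.99k$ and $\Delta\le10^{-4}m$.

For a support $\cX$, we use three definitions.
\begin{itemize}
\item A check node is \emph{tight} if it has exactly $T+1$ neighbors in $\cC(\cX)$.
\item A variable node outside $\cX$ is \emph{free} if all its neighbors lie in $\cY(\cX)$. Let $F(\cX)$ be the number of free nodes.
\item A set $\cU\subseteq\cC(\cX)$ is \emph{redundant} if every node of $\cY(\cX)$ has at least $T+1$ neighbors in $\cC(\cX)\setminus\cU$. Let $D(\cX)$ be the number of redundant single nodes, that is, core nodes with no tight neighbor.
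\end{itemize}
Subsets of redundant sets are redundant. For $\cU\subseteq\cX$, we have the equivalence
\begin{align}
\label{bij}
\cU\text{ is redundant for }\cX\iff\cU\text{ consists of free nodes of }\cX\setminus\cU.
\end{align}
In that case the two supports have the same $\cY$, and their cores differ exactly by $\cU$.

To see this, suppose first that $\cU$ is redundant. Then $\cC(\cX)\setminus\cU$ is a stopping set with neighborhood $\cY(\cX)$, and by monotonicity it is the core of $\cX\setminus\cU$. Conversely, adding free nodes to a core gives a stopping set. It does not change any check node outside $\cY$, so the nonzero entries verified before are still verified.

\emph{Step 1: The core is almost everything.} Let $\cX$ be a uniform $(N-1)$-set and let $\cU$ be a uniform $(J-1)$-subset of it. Then $\cX\setminus\cU$ is a uniform $k$-set. Write $\cC=\cC(\cX)$ and $\cY=\cY(\cX)$. Only check nodes outside $\cY$ fire, so $|\cX\setminus\cC|\le T(m-|\cY|)$. Equivalently,
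\[
|\cC|\ge T|\cY|+J-\Delta.
\]
With probability at least $1-\delta$, the support $\cX\setminus\cU$ is recovered. The nodes of $\cC\setminus\cU$ are then verified by check nodes in $\cY$, and hence
\begin{align}
\label{hall}
|\cC\setminus\cU|\le T|\cY|.
\end{align}
The last two inequalities give $|\cU\setminus\cC|\le\Delta-1$ on this event. Therefore
\begin{align}
\label{alpha}
\alpha:=\frac{\E|\cX\setminus\cC|}{N-1}=\frac{\E|\cU\setminus\cC|}{J-1}\le\frac{\Delta-1}{J-1}+\delta\le2\cdot10^{-4}.
\end{align}
Using (\ref{hall}) again, $T\,\E|\cY|\ge k(1-\alpha-\delta)$, so
\begin{align}
\label{dead}
\E[m-|\cY|]\le\frac{\Delta}{T}+3\cdot10^{-4}\frac kT\le4\cdot10^{-4}m.
\end{align}

\emph{Step 2: Few check nodes are tight.} Fix a check node $c$, and let $\pi_c$ be the probability that it is tight for a uniform $N$-set. For the $(N-1)$-set $\cX$, call $x\notin\cX$ \emph{critical} if $c$ has exactly $T+1$ neighbors in $\cC(\cX\cup\{x\})$ and $x$ is one of them. Let $\nu$ be the number of critical nodes. If $\nu>0$, then $c$ has at most $T$ neighbors in $\cC(\cX)$, so $c\notin\cY(\cX)$. Counting pairs $(\cX,x)$ gives
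\begin{align}
\label{first}
\frac{\E\nu}{n'}=\frac{(T+1)\pi_c}{N}.
\end{align}

For the second moment, fix an $(N+1)$-set $\cX'$. We count the ordered pairs of distinct $x,x'\in\cX'$ which are both critical for $\cX'\setminus\{x,x'\}$. Let $\cS(z)$ be the set of neighbors of $c$ in $\cC(\cX'\setminus\{z\})$. Let $\mathcal{P}$ be the set of neighbors $z\in\cX'$ of $c$ with $|\cS(z)|=T+1$. Every counted pair lies in $\mathcal{P}$ and satisfies $x'\in\cS(x)$ and $x\in\cS(x')$. In particular $\cS(x)\ne\cS(x')$, because $x\notin\cS(x)$.

Suppose that $x,z\in\mathcal{P}$ and $z\notin\cS(x)$. Then $\cC(\cX'\setminus\{x\})$ avoids $z$ and is contained in $\cC(\cX'\setminus\{z\})$. Thus $\cS(x)\subseteq\cS(z)$, and these sets are equal because they have the same size.

If a counted pair $(x,x')$ exists, it follows that $\mathcal{P}\subseteq\cS(x)\cup\cS(x')$. Hence $|\mathcal{P}|\le2(T+1)$. Each member of $\mathcal{P}$ has at most $T+1$ partners, so
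\begin{align}
\label{second}
\frac{\E[\nu(\nu-1)]}{n'(n'-1)}\le\frac{2(T+1)^2}{N(N+1)}.
\end{align}

Put $\tilde\nu=\nu N/((T+1)n')$. By (\ref{first}) and (\ref{second}), $\E\tilde\nu=\pi_c$ and $\E\tilde\nu^2\le2+N/((T+1)n')\le3$. The Cauchy--Schwarz inequality gives $\pi_c^2\le3\Pr(c\notin\cY(\cX))$. With (\ref{dead}),
\begin{align}
\label{tight}
\sum_c\pi_c\le\sqrt{3m\cdot4\cdot10^{-4}m}\le0.035m.
\end{align}

\emph{Step 3: Many nodes are redundant and many are free.} Now let $\cX$ be a uniform $N$-set. By monotonicity of the core, a random member of $\cX$ lies outside the core with probability at most $\alpha$. From (\ref{alpha}) and (\ref{tight}),
\[
\E[N-D(\cX)]\le\alpha N+0.035(T+1)m\le N/8.
\]
Thus $\Pr(D<N/2)\le1/4$.

Let $p_0$ be the probability that $D\ge N/2$ and $F+1\le n'/8$. By (\ref{bij}), deleting a redundant node from such a set gives an $(N-1)$-set with at most $n'/8$ free nodes, one of which is the deleted node. Therefore
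\[
p_0\binom nN\frac N2\le\binom n{N-1}\frac{n'}{8},
\]
which means $p_0\le1/4$. Since $n'/8-1\ge k/12+J$, we conclude that
\begin{align}
\label{goodprob}
\Pr\big(D(\cX)\ge k/2,\ F(\cX)\ge k/12+J\big)\ge1/2.
\end{align}

\emph{Step 4: Comparing three support sizes.} Let $N_2=k+2J$. Call an $N_2$-set \emph{good} if $D\ge k/2$ and $F\ge k/12$. For $i\in\{J,2J\}$, consider the following experiment. Draw a uniform $(N_2-i)$-set and, if it has at least $i$ free nodes, add a uniform $i$-set of them.

Let $d_i(\cX)$ be the number of redundant $i$-subsets of $\cX$. By (\ref{bij}), the experiment produces a given $N_2$-set $\cX$ with probability $Z_i(\cX)/\binom n{N_2}$, where
\[
Z_i(\cX)=\frac{d_i(\cX)}{\binom{F(\cX)+i}{i}}\cdot\frac{\binom n{N_2}}{\binom n{N_2-i}}.
\]
For $i=J$, the outcome is good with probability at least $1/2$. This follows from (\ref{goodprob}), because adding free nodes keeps redundant nodes redundant. For $i=2J$, a good outcome implies that the initial $k$-set had a core with at least $k/2-2J>0$ nodes. Taking expectations over a uniform $N_2$-set, we thus have
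\begin{align}
\label{levels}
\E[Z_J\ind\{\text{good}\}]\ge\tfrac12,\qquad\E[Z_{2J}\ind\{\text{good}\}]\le\delta.
\end{align}

Fix a good set. Put $\rho=d_{2J}/\binom D{2J}$ and
\[
z_l=\frac{(D-l+1)(n-N_2+l)}{(F+l)(N_2-l+1)},\qquad1\le l\le2J.
\]
Then $Z_{2J}=\rho\prod_{l\le2J}z_l$. Since $d_J\le\binom DJ$, we also have $Z_J\le\prod_{l\le J}z_l$. For $l\le J$,
\[
\frac{z_{l+J}}{z_l}\ge\Big(1-\frac{3J}{k}\Big)\Big(1-\frac{12J}{k}\Big)\ge e^{-30J/k}.
\]
It follows that
\begin{align}
\label{convex}
Z_{2J}\ge\rho\,e^{-30J^2/k}Z_J^2.
\end{align}

To bound $\rho$, select each of the $D$ redundant nodes independently with probability $p=8J/D\le16J/k$. A tight check node has no selected neighbor. Any other node of $\cY$ has $T+i$ core neighbors for some $i\ge2$. The probability that at least $i$ of them are selected is at most
\[
\binom{T+i}{i}p^i\le((T+1)p)^i\le(32TJ/k)^2.
\]
Harris's inequality \cite{harris} states that decreasing events are positively correlated under a product measure. The selected set is therefore redundant with probability at least
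\[
\big(1-(32TJ/k)^2\big)^m\ge e^{-4096TJ^2/k}\ge e^{-J}.
\]
By the Chernoff bound, it has fewer than $2J$ members with probability at most $e^{-9J/4}\le e^{-J}/2$. The fraction $d_i/\binom Di$ is nonincreasing in $i$, since subsets of redundant sets are redundant. Hence $\rho\ge\frac12e^{-4096TJ^2/k}$.

Combining this bound with (\ref{levels}), (\ref{convex}) and Jensen's inequality gives
\[
\delta\ge\tfrac12e^{-4126TJ^2/k}\,\E[Z_J^2\ind\{\text{good}\}]\ge\tfrac18e^{-4126TJ^2/k}.
\]
Since $\log(1/(8\delta))\ge\frac12\log(1/\delta)$ and $J=10^4\Delta$, the theorem follows.

\section{Proof of Theorem \ref{thm:loss}}
\label{app:loss}
Let $W$ be a large integer, depending only on $T$ and $\epsilon$, and put $H=\sum_{d\le W}1/d$. In the model of Section II, take $\Pr(\omega_i=d)=1/(dH)$ for $1\le d\le W$. Take $a_j=\xi_j/j$, where the $\log\xi_j$ are independent and uniform on $[-\log(WH),4\log H]$. This interval has length $H'=(1+o(1))H$, where $o(1)$ refers to $W\to\infty$. Activities and the $\xi_j$ are bounded, so the degree claim holds.

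We may assume that $k$ is large and that $m$ is the least integer with $S(m)\ge(1+\epsilon)k$. Then $k/T\le m\le3k/\epsilon$. By Lemma \ref{lem:couple}, $q^*\le kW$, and for $q\ge1$ and any $u,y>0$,
\begin{align}
\label{three}
\Pr(q^*=q)\le\Pr(A(u)\ge q)+\Pr(\Pi(u,q)>y)+\Pr(V(q)\le y).
\end{align}
For $N$ Poisson with mean $z$, let $g_j(z)=\E\min\{T_j,N\}$. Then $g_j'(z)=\Pr(N<T_j)$ and $\E[N\ind\{N\le T_j\}]=zg_j'(z)$. Averaging over $\xi_j$ gives
\begin{align}
\label{supply}
\E V(q)=\frac1{H'}\sum_{j\le m}\left[g_j\Big(\frac{qH^4}{j}\Big)-g_j\Big(\frac{q}{jWH}\Big)\right].
\end{align}

\emph{Case 1: $k/H^3\le q\le kW$.} Here $qH^4/j\ge\epsilon H/3$, so the first terms in (\ref{supply}) sum to at least $(1-o(1))S(m)$. Since $g_j(z)\le\sqrt{Tz}$, the second terms sum to at most $2\sqrt{Tkm/H}=o(1)k$. For large $W$, therefore, $\E V(q)\ge(1+3\epsilon/4)k/H$.

Take $u=(1+\epsilon/4)k/(Hq)$ and $y=(1+\epsilon/2)k/H$. Then
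\[
\E A(u)=\frac kH\sum_{d\le W}e^{-du}\le\frac{q}{1+\epsilon/4},\qquad\E\Pi(u,q)=(1+\epsilon/4)\frac kH.
\]
The variables $A(u)$ and $V(q)$ are sums of independent bounded terms, and $\Pi(u,q)$ is Poisson. Chernoff bounds show that (\ref{three}) is $e^{-\Omega(k)}$, uniformly in $q$.

\emph{Case 2: $1\le q<k/H^3$.} Put $\lambda=\log(k/q)>3\log H$, and take $u=4\lambda$ and $y=12\lambda q$. The exponential Markov inequality gives
\begin{align*}
\Pr(A(u)\ge q)&\le e^{-3\lambda q}(1+e^{-\lambda})^k\le e^{-2\lambda q},\\
\Pr(\Pi(u,q)>y)&\le e^{4\lambda q(e-1)-12\lambda q}\le e^{-2\lambda q}.
\end{align*}
Let $j_0=\lceil\max\{qH^2,\sqrt k\}\rceil$, so that $\log(m/j_0)\ge\lambda/3-\log(2T)$. Summation by parts and the assumption on $S(i)$ yield, for large $W$,
\[
\sum_{j_0<j\le m}\frac{T_j}{j}\ge-T+\epsilon\sum_{j_0<j<m}\frac1{j+1}\ge\frac{\epsilon\lambda}{4}.
\]
If $j>j_0$ and $T_j\ge1$, then $g_j'\ge1/e$ on $[q/j,qH^2/j]$. Since $\ind\{T_j\ge1\}\ge T_j/T$, equation (\ref{supply}) gives
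\[
\E V(q)\ge\frac{\epsilon(H^2-1)}{4eTH'}\,\lambda q\ge24T\lambda q
\]
for large $W$. The terms of $V(q)$ lie in $[0,T]$, so $\Pr(V(q)\le y)\le e^{-\E V(q)/(8T)}\le e^{-2\lambda q}$. Thus (\ref{three}) is at most $3(q/k)^{2q}$.

Summing over $q$ in both cases gives $\Pr(q^*>0)=\mathcal{O}(k^{-2})$. The core is therefore empty with probability $1-\mathcal{O}(k^{-2})$, and in that case the output equals $\mathbf{b}$.

\end{document}
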